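# The Exact Growth Condition for Universal Consistency of Radial Basis Function Nets Trained by Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast a class of radial basis function (RBF) nets may grow if least squares over the class is to be universally consistent. For $k_n$ nodes whose squared output weights sum to at most $b_n$, Krzyżak, Linder, and Lugosi gave the sufficient condition $k_n^3b_n^2\log(k_n^3b_n^2)/n\to0$. We prove strong universal consistency under $k_nb_n\log n/n\to0$, for a wider class of kernels. This condition, including its logarithm, is also necessary for all empirical risk minimizers to be consistent. Necessity holds for every positive optimization tolerance, and for exact minimizers if the kernel has bounded support or $k_n$ grows at least polynomially. We also obtain exact conditions for $L_p$ consistency in a range of $p<2$, and an optimal growth exponent for classification. The proofs use partial colorings and supremum norm covering numbers.**

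## I. Introduction

Consistency theorems for neural networks usually restrict the number of nodes and the size of the weights. In this paper we find the restriction that is actually needed for RBF nets

$$f(x)=\sum_{i=1}^k w_iK(Q_i(x))+w_0,\qquad Q_i(x)=[x-c_i]^tA_i[x-c_i].\tag{1}$$

Here $K:[0,\infty)\to\mathbb R$ is a fixed kernel, $w_i\in\mathbb R$, $c_i\in\mathbb R^d$, and the $A_i$ are positive definite matrices. We call $K(Q_i)$ a *node* and $\sum_{i=0}^k|w_i|$ the *total weight*.

Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, with $\boldsymbol EY^2<\infty$. Let $\mu$ be the distribution of $X$, let $\|\cdot\|_p$ be the norm of $L_p(\mu)$, and put $m(x)=\boldsymbol E(Y|X=x)$. Given independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of $(X,Y)$, define

$$J(f)=\boldsymbol E|f(X)-Y|^2,\qquad J_n(f)=\frac1n\sum_{j=1}^n|f(X_j)-Y_j|^2.$$

With $J^*=J(m)$ we have $J(f)-J^*=\|f-m\|_2^2$.

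Let $\mathcal F_n$ consist of the nets (1) with at most $k_n$ nodes and $\sum_{i=0}^k w_i^2\le b_n$. Since $J_n$ need not attain its infimum on $\mathcal F_n$, we fix tolerances $\epsilon_n\ge0$ with $\epsilon_n\to0$. A *sequence of minimizers* is a sequence of nets $f_n\in\mathcal F_n$, whose parameters are measurable functions of the first $n$ observations, such that almost surely (a.s.)

$$J_n(f_n)\le\inf_{f\in\mathcal F_n}J_n(f)+\epsilon_n.\tag{2}$$

Exact minimization is the case $\epsilon_n=0$. The method is *weakly (strongly) universally consistent* if $J(f_n)\to J^*$ in probability (a.s.) for every distribution with $\boldsymbol EY^2<\infty$ and every sequence of minimizers.

Krzyżak, Linder, and Lugosi [11, Theorem 2] treated bounded, decreasing, left-continuous, integrable kernels. They proved weak universal consistency when

$$k_n,b_n\to\infty,\qquad k_n^3b_n^2\log(k_n^3b_n^2)/n\to0,$$

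and strong universal consistency when also $k_n/n^\delta\to\infty$ for some $\delta>0$. Kernels of bounded variation were considered by Krzyżak and Linder [10].

Later results are usually expressed through a bound $B_n$ on the total weight, which for $\mathcal F_n$ is of order $\sqrt{k_nb_n}$. Györfi *et al.* [5, Ch. 17] require $k_nB_n^4\log(k_nB_n^2)/n\to0$. Rademacher averages lead to $B_n^4/n\to0$, and a condition of this form appears in recent work on learned Gaussian kernels [18]. The strongest applicable general result that we know is the bound of Srebro *et al.* [22, Theorem 1] for smooth losses. Combined with the $O(B_n/\sqrt n)$ bound on the Rademacher average and truncation of $Y$, it gives the sufficient condition $B_n^2\log^3n/n\to0$.

We show that the exact condition is

$$\frac{k_nb_n\log n}{n}\to0.\tag{3}$$

To prove sufficiency, we compare the true and empirical probabilities that a residual exceeds a level $t$, and integrate against $t\,dt$. For nets of total weight $B$, the cost of the comparison is $(B/t)^\alpha\log n/n$. General margin bounds for convex hulls, such as the recent one of Høgsgaard [7], have $\alpha=2$, and the integral then diverges logarithmically. For RBF nets we obtain $\alpha<2$ with a single factor $\log n$, so the integration loses nothing. Entropy exponents below two were exploited in margin bounds by Koltchinskii and Panchenko [9]. Discrepancy methods were applied to convex hulls of VC classes by Alon *et al.* [1].

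For $2\le q<\infty$, call $K$ *$q$-regular* if $K(r)\to0$ as $r\to\infty$, $K$ is not zero Lebesgue almost everywhere, and

$$\sup_{l,\ 0\le r_0<\cdots<r_l}\ \sum_{i=1}^l|K(r_i)-K(r_{i-1})|^q<\infty.\tag{4}$$

Every nontrivial kernel of bounded variation that vanishes at infinity is 2-regular. This includes the nontrivial kernels of [11]. The definition also admits kernels of unbounded variation, such as $\sin\sqrt r/\sqrt r$, and, for suitable $q$, every nonzero Hölder continuous kernel of bounded support. Throughout, $K$ is $q$-regular and

$$p_0=\frac{2dq}{dq+2}\in[1,2).$$

Rescaling $K$ amounts to changing the weight bounds by a constant factor. We therefore assume that the supremum in (4) is at most one, which implies $|K|\le1$. The letter $C$ denotes constants that may change from line to line.

Section II shows that a net can be uniformly approximated by a small net of no greater total weight. Section III contains the main result, Theorem 2. Section IV treats classification and ends with a counterexample. Appendix A states the standard results we use, and Appendix B proves the deviation inequality.

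## II. Approximation

Let $\mathcal H(B)$ be the class of all nets of total weight at most $B$. Let $\mathcal H_0(B,M)$ consist of those with $w_0=0$ and at most $M$ nodes. With $B_n=\sqrt{2k_nb_n}$, we have

$$\mathcal H_0(B_n/2,\,k_n/2)\subset\mathcal F_n\subset\mathcal H(B_n).\tag{5}$$

The second inclusion is the Cauchy–Schwarz inequality. For the first, replace a node of weight $w_i$ by $\lceil k_n|w_i|/B_n\rceil$ copies that share its weight equally. This gives at most $k_n$ nodes, with weights of absolute value at most $B_n/k_n$. Their squares sum to at most $B_n^2/(2k_n)=b_n$.

Since $b_n$ will be allowed to tend to zero, we need denseness without the term $w_0$. Results of this kind are classical for integrable basis functions [19]. The following argument, in the manner of Hornik [8], needs no integrability.

*Lemma 1:* The nets with $w_0=0$ are dense in $L_2(\mu)$ for every probability measure $\mu$.

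*Proof:* Suppose $g\in L_2(\mu)$ is orthogonal to all nodes. Put $d\nu=g\,d\mu$ and $\Phi_h(x)=K(\|x\|^2/h^2)$. Then $\Phi_h*\nu=0$, so $\Phi_h*(\nu*\varphi)=0$, where $\varphi$ is a Gaussian density. By Lemma 5 in Appendix A, $\hat\nu$ vanishes on the support of the tempered distribution $\hat\Phi_h$, for every $h>0$.

The support of $\hat\Phi_1$ is not contained in $\{0\}$. Otherwise $\Phi_1$ would equal a polynomial almost everywhere, and this polynomial would be zero because $K$ vanishes at infinity. By orthogonal invariance the support contains a sphere centered at the origin. Varying $h$ shows that $\hat\nu=0$ off the origin, and hence everywhere by continuity. Thus $g=0$. □

We next quantize the kernel. Let $\psi(r)$ be the supremum in (4) restricted to points of $[0,r]$. Then $\psi$ is nondecreasing, takes values in $[0,1]$, and satisfies $|K(r)-K(r')|^q\le|\psi(r)-\psi(r')|$. For an integer $S\ge1$, put

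$$\psi_S(r)=\frac1S\sum_{j=1}^SI_{\{\psi(r)\ge j/S\}}.$$

Since $0\le\psi-\psi_S<1/S$,

$$|K(r)-K(r')|^q\le|\psi_S(r)-\psi_S(r')|+1/S.\tag{6}$$

By monotonicity, each indicator $I_{\{\psi(r)\ge j/S\}}$ is determined by the sign (negative, zero, or positive) of $r-r_j$ for some number $r_j$.

*Theorem 1:* Let $0<\beta<1/p_0=1/2+1/(dq)$. There is a constant $C=C(d,q,\beta)$ such that, for every $f\in\mathcal H(1)$ with $w_0=0$ and every integer $M\ge1$, some $\tilde f\in\mathcal H_0(1,M)$ satisfies

$$\sup_{x\in\mathbb R^d}|f(x)-\tilde f(x)|\le CM^{-\beta}.$$

*Proof:* We first show that, for $M$ above a fixed $M_0$, a net with $M$ nodes can be replaced by one in $\mathcal H_0(1,15M/16)$ with uniform error at most $CM^{-\beta}$.

Write $f=\sum_{i=1}^Ma_ih_i$, where $h_i=\pm K(Q_i)$, $0<a_1\le\cdots\le a_M$, and $\sum a_i\le1$. Put $N=\lceil M/2\rceil$, so that $a_i\le1/N$ for $i\le N$. Set

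$$S=\lceil N^q\rceil,\qquad\delta=N^{-1/d}\log^3N.$$

Associate with each $x$ the binary array

$$\big(I_{\{\psi(Q_i(x))\ge j/S\}}\big)_{i\le N,\ j\le S}.$$

Each entry is determined by the sign of a quadratic polynomial in $x$. By Lemma 4, at most $C(NS)^d$ arrays occur. Let $V\subset\mathbb R^d$ contain one representative of each. If $x'$ is the representative of $x$, then (6) gives

$$|h_i(x)-h_i(x')|\le1/N,\qquad i\le N.\tag{7}$$

Let $Z\subset V$ be a maximal set whose arrays pairwise differ in more than a fraction $\delta$ of the positions. Choose $s=\lceil2\delta^{-1}\log(4|V|)\rceil$ positions independently and uniformly. The probability that some two arrays of $Z$ agree at all these positions is at most $|V|^2e^{-s\delta}<1$. Thus some $s$ positions distinguish all members of $Z$. Since $\log(4|V|)\le C\log N$, Lemma 4 yields

$$|Z|\le Cs^d\le CN/\log^2N.\tag{8}$$

By maximality, each $x\in V$ has a point $z(x)\in Z$ whose array differs from its own in at most a fraction $\delta$ of the positions. By (6),

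$$\frac1N\sum_{i\le N}|h_i(x)-h_i(z(x))|^q\le\delta+1/S\le2\delta.$$

Since $q\ge2$ and $a_i\le1/N$, it follows that

$$\sum_{i\le N}a_i^2|h_i(x)-h_i(z(x))|^2\le v:=N^{-1}(2\delta)^{2/q}.$$

For $\sigma\in\mathbb R^N$, write $F_\sigma=\sum_{i\le N}\sigma_ia_ih_i$. Hoeffding's inequality (Lemma 6) and the union bound show that at least $2^{N-1}$ vectors $\sigma\in\{-1,1\}^N$ satisfy

$$\max_{x\in V}|F_\sigma(x)-F_\sigma(z(x))|\le\lambda:=\sqrt{2v\log(4|V|)}.\tag{9}$$

Here $\lambda\le CN^{-1/p_0}\log^2N$.

Divide $[-1,1]$ into $N$ equal intervals. Classify the vectors satisfying (9) according to the intervals containing $\sum_{i\le N}\sigma_ia_i$ and each $F_\sigma(z)$, $z\in Z$. By (8), there are at most $N^{|Z|+1}=e^{o(N)}$ classes. For large $N$, one class therefore has more than $2^Ne^{-N/8}$ members. By Lemma 6, a Hamming ball of radius $N/4$ has at most that many. Hence this class contains vectors $\sigma,\sigma'$ that differ in more than $N/4$ coordinates.

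Put $\chi=(\sigma-\sigma')/2$. Interchanging $\sigma$ and $\sigma'$ if necessary, we may assume that at least $N/8$ coordinates of $\chi$ equal $-1$. Then $f+F_\chi$ has at most $15M/16$ nodes. Its coefficients with respect to the $h_i$ are nonnegative and sum to at most $1+1/N$. Also, $|F_\chi|\le1/N$ on $Z$, so (9) and (7) give $|F_\chi|\le\lambda+2/N$ everywhere. Consequently

$$f'=\frac{f+F_\chi}{1+1/N}\in\mathcal H_0(1,15M/16),\qquad\sup_x|f(x)-f'(x)|\le\lambda+\frac3N\le CM^{-\beta}.$$

Now let the target size be $M\ge M_0$, and repeat the reduction until at most $M$ nodes remain. Read backward, the sizes to which it is applied are at least $M(16/15)^j$, $j=0,1,\ldots$. The errors thus sum to at most $CM^{-\beta}$. For $M<M_0$, take $\tilde f=0$ and enlarge $C$. □

The pigeonhole step is Beck's partial coloring method [3], and (8) uses Dudley's sampling argument [4]. Approximation by repeated coloring was developed for set systems by Matoušek *et al.* [16], and applied to ridge networks by Ma *et al.* [13] and Siegel [21]. Our reduction scheme for unequal weights follows [21]. Rates for RBF nets with a fixed basis function on a bounded domain are given in [17]. Here we need a bound that is uniform over all centers and matrices and allows discontinuous kernels.

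## III. Regression Estimation

*Theorem 2:* Let $K$ be $q$-regular, let $k_n\to\infty$ and $k_nb_n\to\infty$, and let $p_0<p\le2$. Put

$$\tau_n=\frac{(k_nb_n)^{p/2}\log n}{n}.$$

1) There is a constant $C=C(K,d,q,p)$ such that, for every distribution with $\boldsymbol EY^2<\infty$ and every sequence of minimizers,

$$\limsup_{n\to\infty}\|f_n-m\|_p^p\le C\limsup_{n\to\infty}\tau_n\quad\text{a.s.}$$

If $\tau_n\to0$, then also $\boldsymbol E\|f_n-m\|_p^p\to0$.

2) Suppose that at least one of the following holds:

- (a) $\epsilon_n>0$ for all $n$;
- (b) $K$ has bounded support;
- (c) $k_n/n^\delta\to\infty$ for some $\delta>0$.

Then there are a distribution with $Y=0$, a sequence of minimizers, and a constant $c>0$ such that

$$\boldsymbol P\{\|f_n-m\|_p^p\ge c\tau_n\}\to1.$$

In particular, taking $p=2$, condition (3) implies strong universal consistency. Under any of (a)–(c), weak universal consistency, strong universal consistency, and (3) are equivalent.

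*Remark:* Condition (c) is the one under which strong consistency is proved in [11]. In that setting, (3) is therefore necessary and sufficient for exact minimizers. With slowly increasing $b_n$, the permitted number of nodes rises from about $n^{1/3}$ to nearly $n/\log n$.

The proof uses only the inclusions (5), and constant factors in their weight bounds are immaterial. It therefore also applies to the class of [5], with $k_n\to\infty$ nodes and total weight at most $B_n\to\infty$. For that class the exact condition is $B_n^2\log n/n\to0$, with no upper bound on $k_n$.

*Proof of Theorem 2:* We first bound a covering number and deduce a deviation inequality. We then treat the truncated estimate and its large values separately. The last step proves part 2).

*Bounding the Covering Number:* Let $N_\infty(\gamma,\mathcal F,x_1^n)$ be the least number of vectors in $\mathbb R^n$ such that each $(f(x_1),\ldots,f(x_n))$, $f\in\mathcal F$, is within $\gamma$ of one of them in every coordinate.

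*Lemma 2:* For $\alpha>p_0$ there is a constant $C=C(d,q,\alpha)$ such that, for $n\ge2$, $0<\gamma\le B$, and all $x_1^n$,

$$\log N_\infty(\gamma,\mathcal H(B),x_1^n)\le C(B/\gamma)^\alpha\log n.$$

*Proof:* By scaling, take $B=1$. Choose $\beta\in(1/\alpha,1/p_0)$. By Theorem 1, at a uniform cost $\gamma/4$ we may restrict attention to functions $w_0+g$ with $|w_0|\le1$ and $g\in\mathcal H_0(1,M)$, where $M\le C\gamma^{-1/\beta}$.

Put $S=\lceil(4/\gamma)^q\rceil$. To a node $K(Q)$ associate the array $(I_{\{\psi(Q(x_l))\ge j/S\}})_{l\le n,\,j\le S}$. Each $Q(x_l)$ is a polynomial of degree at most three in $(c,A)$. By Lemma 4, at most $C(nS)^{d+d^2}$ arrays occur. Fix one node for each array. By (6), replacing the nodes of $g$ by these representatives changes its values at the $x_l$ by at most $\gamma/4$.

Finally, round the $M+1$ weights toward zero to multiples of $\gamma/(2M+2)$, at a cost of at most $\gamma/2$. The logarithm of the number of resulting nets is at most

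$$C(M+1)\left[\log(nS)+\log\Big(1+\frac{4(M+1)}\gamma\Big)\right]\le C\gamma^{-1/\beta}\log\frac{2n}\gamma\le C\gamma^{-\alpha}\log n.\qquad\square$$

Write $P$ and $P_n$ for the true and empirical distributions of $(X,Y)$, and also for integration with respect to them. Let $r_f(x,y)=|f(x)-y|$. The next lemma is derived from Lemma 2 in Appendix B.

*Lemma 3:* Let $\alpha>p_0$ and $1<\kappa\le2$. There is a constant $C=C(d,q,\alpha,\kappa)$ such that, for every distribution, $B>0$, and $n\ge2$, with probability at least $1-Cn^{-2}$,

$$P\{r_f>\kappa t\}\le\kappa P_n\{r_f>t\}+C\Big(\frac Bt\Big)^\alpha\frac{\log n}n\tag{10}$$

simultaneously for all $f\in\mathcal H(B)$ and $0<t\le B$.

To prove part 1), we may assume that $\tau=\limsup\tau_n<\infty$. Fix $\alpha=(p_0+p)/2$. Since $B_n\to\infty$ and $\alpha<p$,

$$B_n^\alpha\log n/n\to0.\tag{11}$$

By the Borel–Cantelli lemma, the following holds a.s.: for each rational $\kappa\in(1,2]$, inequality (10) with $B=B_n$ is valid for all large $n$, both for $(X,Y)$ and for the pair $(X,0)$. The limits below are taken on this event, intersected with countably many events on which the strong law of large numbers holds.

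*Approximation Error:* By (5), any fixed net $f$ with $w_0=0$ belongs to $\mathcal F_n$ for large $n$. Thus (2) and the strong law give $\limsup J_n(f_n)\le J(f)$. By Lemma 1,

$$\limsup_{n\to\infty}J_n(f_n)\le J^*.\tag{12}$$

*Estimation Error, Truncated Estimate:* We truncate at a fixed level, as Lugosi and Zeger [12] do for the response. For an integer $L\ge1$, let $T_Lu=\max\{-L,\min\{u,L\}\}$ and $\rho_L=(\boldsymbol E|Y-T_LY|^2)^{1/2}$. With $R_n=r_{f_n}$, define

$$U_n=P\min\{R_n^2,4L^2\},\qquad\hat U_n=P_n\min\{R_n^2,4L^2\},\qquad W_n=P_n(R_n^2-4L^2)_+.$$

Then $\hat U_n+W_n=J_n(f_n)$. For large $n$ we have $2L\le B_n$, and (10) gives

$$U_n\le\kappa^2\int_0^{2L}2t\,P\{R_n>\kappa t\}\,dt\le\kappa^3\hat U_n+CL^{2-\alpha}B_n^\alpha\frac{\log n}n.$$

Use (11) and $\hat U_n\le4L^2$, and let $\kappa\downarrow1$. We obtain $\limsup(U_n-\hat U_n)\le0$. Hence, by (12),

$$\limsup_{n\to\infty}(U_n+W_n)\le J^*.$$

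Since $|T_Lf_n(x)-T_Ly|\le\min\{R_n(x,y),2L\}$, the triangle inequality gives

$$J^*+\|T_Lf_n-m\|_2^2=J(T_Lf_n)\le(\sqrt{U_n}+\rho_L)^2.$$

Combining the last two displays,

$$\limsup_{n\to\infty}\big(\|T_Lf_n-m\|_2^2+W_n\big)\le\eta_L:=2\rho_L\sqrt{J^*}+\rho_L^2.\tag{13}$$

Note that $\eta_L\to0$ as $L\to\infty$.

*Estimation Error, Large Values:* Apply (10) to $(X,0)$ with $\kappa=2$. For $0<t\le B_n$,

$$\mu\{|f_n|>t\}\le2P_n\{|f_n|>t/2\}+C(B_n/t)^\alpha\frac{\log n}n.\tag{14}$$

Because $\alpha<p$, the last term satisfies

$$\int_0^{B_n}pt^{p-1}\Big(\frac{B_n}t\Big)^\alpha\frac{\log n}n\,dt=\frac p{p-\alpha}\,\frac{B_n^p\log n}n\le C\tau_n.\tag{15}$$

Now $|f_n|\le B_n$, and $(u-a)_+^p\le(u^p-a^p)_+$ for $u,a\ge0$. Also, $pt^{p-1}\le2t$ for $t\ge1$, and $|f_n(x)|\le R_n(x,y)+|y|$. Therefore

$$\begin{aligned}\|f_n-T_{8L}f_n\|_p^p&\le\int_{8L}^\infty pt^{p-1}\mu\{|f_n|>t\}\,dt\\&\le2\int_{8L}^\infty2t\,\big(P_n\{R_n>t/4\}+P_n\{|y|>t/4\}\big)\,dt+C\tau_n\\&=32W_n+32P_n(y^2-4L^2)_++C\tau_n.\end{aligned}$$

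Here $C$ depends neither on $L$ nor on the distribution. Using (13) at the levels $L$ and $8L$, and $\|\cdot\|_p\le\|\cdot\|_2$, we find

$$\limsup_{n\to\infty}\|f_n-m\|_p\le\eta_{8L}^{1/2}+\big(32\eta_L+32\boldsymbol E(Y^2-4L^2)_++C\tau\big)^{1/p}.$$

Letting $L\to\infty$ proves the almost sure bound.

Suppose now that $\tau_n\to0$. On the event where (14) holds for all $t\le B_n$, (15) gives

$$\|f_n\|_p^p\le2^{p+1}P_n|f_n|^p+C\tau_n.$$

The complementary event contributes at most $CB_n^pn^{-2}\to0$ to $\boldsymbol E\|f_n\|_p^p$. Comparison with the zero net in (2) gives $P_n|f_n|^p\le1+4P_ny^2+2\epsilon_n$. The averages $P_ny^2$ are uniformly integrable, and hence so are the variables $\|f_n-m\|_p^p$. Their expectations thus tend to zero, which completes part 1).

*The Lower Bound:* We place a high, narrow peak on an atom that the sample has missed. Take $s=2$ in cases (a) and (b), and $s=\max\{2,1/\delta\}$ in case (c). Fix a unit vector $e$, and let $Y=0$ and

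$$\boldsymbol P\{X=je\}=\pi_j=c_sj^{-s},\qquad j=1,2,\ldots,$$

where $c_s$ is the normalizing constant. Then $m=0$ and $\inf_{\mathcal F_n}J_n=0$. Let $\mathcal I_n$ be the set of indices of the observed atoms.

Put $N_n=\lceil(4sc_sn/\log n)^{1/s}\rceil$. For large $n$ and $N_n\le j<2N_n$,

$$4^{-s}\frac{\log n}{4sn}\le\pi_j\le\frac{\log n}{4sn}.\tag{16}$$

Each such index is missed with probability $(1-\pi_j)^n\ge e^{-2n\pi_j}\ge n^{-1/(2s)}$. The number $V_n$ of missed indices in this range therefore has $\boldsymbol EV_n\ge N_nn^{-1/(2s)}\to\infty$. Since $(1-\pi_i-\pi_j)^n\le(1-\pi_i)^n(1-\pi_j)^n$ for $i\ne j$, we have $\operatorname{Var}V_n\le\boldsymbol EV_n$. Chebyshev's inequality gives $\boldsymbol P\{V_n\ge1\}\to1$.

Moreover, $\boldsymbol E|\mathcal I_n|\le\sum_j\min\{1,n\pi_j\}\le Cn^{1/s}$. In case (c), Markov's inequality shows that $|\mathcal I_n|+1\le k_n/2$ with probability tending to one.

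Let $E_n$ be the event that $V_n\ge1$ and, in case (c), that $|\mathcal I_n|+1\le k_n/2$. Outside $E_n$, and for small $n$, set $f_n=0$. On $E_n$, let $j$ be the first missed index in $[N_n,2N_n)$. Fix $r_0$ with $K(r_0)\ne0$, and consider the nodes

$$u_{i,h}(x)=K\big(\|(x-ie)/h+\sqrt{r_0}\,e\|^2\big).$$

They satisfy $u_{i,h}(ie)=K(r_0)$ and $\sup_{l\ne i}|u_{i,h}(le)|\to0$ as $h\to0$. Put $w=B_n/4$.

In cases (a) and (b), take $f_n=wu_{j,h}$. For small enough $h$, we have $J_n(f_n)\le\epsilon_n$ in case (a) and $J_n(f_n)=0$ in case (b).

In case (c), take $f_n=\sum_{i\in\mathcal I_n\cup\{j\}}w_iu_{i,h}$, with weights determined by

$$f_n(je)=wK(r_0),\qquad f_n(le)=0\quad(l\in\mathcal I_n).$$

As $h\to0$, the matrix of this system tends to $K(r_0)$ times the identity. For small $h$ there is thus a solution with $\sum|w_i|\le2w$, and it has $J_n(f_n)=0$.

In every case $f_n\in\mathcal F_n$ by (5), and (2) holds. The choices are measurable because the sample takes countably many values. On $E_n$, (16) gives

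$$\|f_n-m\|_p^p\ge|wK(r_0)|^p\pi_j\ge c\tau_n.$$

This proves part 2) and the theorem. □

## IV. Classification

Let $Y\in\{-1,1\}$. Define $g_n(x)=1$ if $f_n(x)>0$, and $g_n(x)=-1$ otherwise. Write $L(g_n)$ for the error probability of $g_n$ given the sample, and $L^*$ for the Bayes risk. A narrow peak has little effect on $L(g_n)$, so classification permits faster growth than regression.

*Theorem 3:* Let $K$ be $q$-regular, $k_n\to\infty$, and $k_nb_n\to\infty$. If $k_nb_n=O(n^a)$ for some $a<1+2/(dq)$, then $L(g_n)\to L^*$ a.s. for every distribution and every sequence of minimizers. For kernels of bounded variation, every $a<1+1/d$ is allowed.

*Proof:* Since $a<2/p_0$, there is a $p\in(p_0,2]$ with $ap/2<1$. Apply Theorem 2 and the standard inequality $L(g_n)-L^*\le\|f_n-m\|_1$ (see [11, (25)]). □

The exponent $1+1/d$ cannot be improved for the class of kernels of bounded variation.

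*Theorem 4:* Let $K=I_{[0,1]}$ and $\epsilon_n>0$ for all $n$. Let $X$ be uniform on $[0,1]^d$ and $Y=1$, so that $L^*=0$. There are sequences $k_n\to\infty$ and $b_n$, with $k_nb_n=Cn^{1+1/d}$, and a sequence of minimizers such that $L(g_n)\ge1/4$ for all $n$.

*Proof:* Fix a smooth $\phi$ with compact support in $(0,1)^d$, such that $0\le\phi\le1$ and $\phi=1$ on a set of volume at least $1/2$. Divide the unit cube into $\ell^d$ open cells of side $1/\ell$, where $\ell=\lceil(2n)^{1/d}\rceil$. At least half of them contain no sample point. Put

$$G(x)=\sum_z\phi(\ell x-z),$$

where $z/\ell$ runs over the lower corners of the empty cells. Then $G$ vanishes on the sample and at the origin, and $G=1$ on a set of volume at least $1/4$.

The summands have disjoint supports. Hence the Lebesgue $L_2$ norm of $G$ is at most one, and those of its derivatives of order $d+1$ are at most $C\ell^{d+1}$. Plancherel's theorem and the Cauchy–Schwarz inequality give

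$$\int\|\xi\|^{d+1}|\hat G(\xi)|^2\,d\xi\le C\ell^{d+1}.\tag{17}$$

We represent $G$ by halfspaces, following the Radon transform argument of Mao *et al.* [14]. For $\omega$ on the unit sphere, let

$$G_\omega(u)=\frac1{2(2\pi)^d}\int_{\mathbb R}|r|^{d-1}\hat G(r\omega)e^{iru}\,dr.$$

These functions are real and smooth, $G'_\omega(u)$ is bounded in $(\omega,u)$, and $G_{-\omega}(u)=G_\omega(-u)$. Fourier inversion gives $G(x)=\int G_\omega(\omega^tx)\,d\omega$, where $d\omega$ is surface measure (counting measure if $d=1$). Using $G(0)=0$ and the symmetry in $\omega$, we obtain, for $x\in[0,1]^d$,

$$G(x)=2\int\!\!\int_0^{\sqrt d}I_{\{\omega^tx\ge u\}}G'_\omega(u)\,du\,d\omega.\tag{18}$$

By Plancherel's theorem in $u$ and polar coordinates, $\int\!\int_{\mathbb R}|G_\omega'(u)|^2\,du\,d\omega$ is a constant multiple of the integral in (17). By the Cauchy–Schwarz inequality, the signed measure in (18) has total variation at most $C\ell^{(d+1)/2}$.

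Replace the halfspace in (18) by the closed ball $D_{\omega,u}$ with center $(u+\rho)\omega$ and radius $\rho$. We have $x\in D_{\omega,u}$ exactly when $\|x-u\omega\|^2\le2\rho(\omega^tx-u)$. For $x$ in the cube, the two indicators can thus differ only if $0\le\omega^tx-u<2d/\rho$. The modified integral therefore converges to $G$ uniformly on the cube as $\rho\to\infty$.

Fix a sufficiently large $\rho$. By Lemma 4, the sets $\{(\omega,u):x\in D_{\omega,u}\}$, indexed by $x$, have polynomially bounded shatter coefficients. Apply Lemma 7 to the normalized positive and negative parts of the signed measure. Since indicators of balls are nodes, we obtain a net $\tilde G$ with $w_0=0$ and total weight at most $C\ell^{(d+1)/2}$, such that

$$|\tilde G-G|\le\min\{1/4,\sqrt{\epsilon_n}/2\}\quad\text{on }[0,1]^d.$$

Let $D$ be a closed ball containing the cube, and put $f_n=I_D-2\tilde G$. Then $J_n(f_n)\le\epsilon_n$, while $f_n\le-1/2$ wherever $G=1$. The total weight of $f_n$ is at most $C_1n^{(d+1)/(2d)}$, for a constant $C_1$.

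For each $n$ only finitely many functions $G$ occur. Fix one net $f_n$ for each, which makes the choice measurable. Let $k_n\ge n$ be at least twice the largest number of nodes among these nets, and define $b_n$ by $B_n=2C_1n^{(d+1)/(2d)}$. By (5), $f_n\in\mathcal F_n$. □

In this example $\|f_n-m\|_p^p\ge1/4$, although $\tau_n\to0$ for every $p<2d/(d+1)$. Thus, for $q=2$, the number $p_0$ in Theorem 2 cannot be replaced by a smaller one.

## V. Conclusions

Universal consistency of least squares RBF nets is governed by the product $k_nb_n$, and the threshold is $n/\log n$. The logarithm arises because a sample can miss an atom whose probability is of order $\log n/n$. For kernels of bounded variation, the associated classifiers remain consistent for every growth exponent below $1+1/d$, and they can fail at that exponent.

Our sufficient condition covers exact and approximate minimizers for all $q$-regular kernels. Necessity remains open for exact minimization when the kernel has unbounded support and $k_n$ does not satisfy (c). We have also not settled the endpoint $p=p_0$.

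## Appendix A: Review of the Standard Results Used

*Lemma 4 [15, Sec. 6.2]:* For $s\ge1$ real polynomials of degree at most three in $v$ variables, the vector of their signs takes at most $C_vs^v$ values in $\{-1,0,1\}^s$.

*Lemma 5 [20, Theorem 9.3]:* If $\Phi\in L_\infty(\mathbb R^d)$, $g\in L_1(\mathbb R^d)$, and $g*\Phi=0$, then $\hat g$ vanishes on the support of the tempered distribution $\hat\Phi$.

*Lemma 6 [6]:* If the $\sigma_i$ are independent uniform signs and $\sum a_i^2\le v$, then $\boldsymbol P\{\sum\sigma_ia_i\ge t\}\le e^{-t^2/(2v)}$ for $t>0$.

*Lemma 7 [23]:* Suppose that a class of sets picks out at most $Cs^v$ subsets from any $s$ points. Under the usual measurability conditions, the empirical measures of an i.i.d. sample converge in probability to the true measure, uniformly over the class.

All classes in this paper are countable unions of jointly Borel families with Euclidean parameters. The events involving suprema over them are therefore universally measurable.

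## Appendix B: Proof of Lemma 3

At a single level we use symmetrization with a supremum norm cover, as in Bartlett [2]. Put $\lambda=\sqrt\kappa$ and $\theta=4(\lambda-1)/(\lambda+1)^2$. Fix $t,\gamma>0$ and $u$ with $nu\ge2(1-1/\lambda)^{-2}$. Let $E$ be the event that some $f\in\mathcal H(B)$ satisfies

$$P\{r_f>t+2\gamma\}>\lambda^2P_n\{r_f>t\}+\lambda u.$$

We claim that

$$\boldsymbol P(E)\le2\sup_{x_1^{2n}}N_\infty(\gamma,\mathcal H(B),x_1^{2n})\,e^{-\theta nu}.\tag{19}$$

Let $P_n'$ be the empirical distribution of $n$ further independent observations. Given a sample in $E$, fix such an $f$ and put $\pi=P\{r_f>t+2\gamma\}$, so that $\pi>u$. By Chebyshev's inequality, $P_n'\{r_f>t+2\gamma\}<\pi/\lambda$ has probability at most $1/(n\pi(1-1/\lambda)^2)\le1/2$. Thus $\boldsymbol P(E)$ is at most twice the probability that some $f\in\mathcal H(B)$ satisfies

$$P_n'\{r_f>t+2\gamma\}>\lambda P_n\{r_f>t\}+u.\tag{20}$$

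Interchange observations $i$ and $n+i$ with probability $1/2$, independently for $i\le n$. This preserves their joint distribution. Condition on the observations before the interchanges, and fix a minimal $\gamma$-cover on these $2n$ points. For a vector $v$ of the cover, put $\zeta_i=I_{\{|v_i-Y_i|>t+\gamma\}}$. If $v$ approximates $f$, then

$$I_{\{r_f(X_i,Y_i)>t+2\gamma\}}\le\zeta_i\le I_{\{r_f(X_i,Y_i)>t\}}.$$

Hence (20) for the interchanged sample implies that $\sum_{i\le n}\Delta_i>nu$ for some $v$. Here the $\Delta_i$ are independent, and $\Delta_i$ equals $\zeta_{n+i}-\lambda\zeta_i$ or $\zeta_i-\lambda\zeta_{n+i}$ with equal probabilities.

If $\zeta_i=\zeta_{n+i}$, then $\Delta_i\le0$. Otherwise $\Delta_i$ is uniform on $\{1,-\lambda\}$, and

$$\boldsymbol Ee^{\theta\Delta_i}=e^{-\theta(\lambda-1)/2}\cosh\frac{\theta(\lambda+1)}2\le\exp\Big(-\frac{\theta(\lambda-1)}2+\frac{\theta^2(\lambda+1)^2}8\Big)=1.$$

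Markov's inequality and a union bound over the cover prove (19).

Now apply (19), for $j=0,1,\ldots$, with

$$t_j=B\lambda^{-j},\qquad\gamma_j=\frac{(\lambda-1)t_j}2,\qquad u_j=C_1\lambda^{j\alpha}\frac{\log n}n.$$

By Lemma 2, the logarithm of the covering number at level $j$ is at most $C\lambda^{j\alpha}\log n$. For large enough $C_1=C_1(d,q,\alpha,\kappa)$, the requirement on $nu_j$ holds, and the probabilities of the exceptional events sum to at most

$$2\sum_{j\ge0}n^{-3\lambda^{j\alpha}}\le2n^{-2}\sum_{j\ge0}2^{-\lambda^{j\alpha}}\le Cn^{-2}.$$

Suppose none of these events occurs. Given $0<t\le B$, choose $j$ with $t\le t_j<\lambda t$. Since $t_j+2\gamma_j=\lambda t_j<\kappa t$, every $f\in\mathcal H(B)$ satisfies

$$P\{r_f>\kappa t\}\le\kappa P_n\{r_f>t_j\}+\lambda u_j\le\kappa P_n\{r_f>t\}+\lambda C_1\Big(\frac Bt\Big)^\alpha\frac{\log n}n.\qquad\square$$

## References

[1] N. Alon, A. Gonen, E. Hazan, and S. Moran, "Boosting simple learners," arXiv:2001.11704.

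[2] P. L. Bartlett, "The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network," *IEEE Trans. Inform. Theory,* vol. 44, pp. 525–536, 1998.

[3] J. Beck, "Roth's estimate of the discrepancy of integer sequences is nearly sharp," *Combinatorica,* vol. 1, pp. 319–325, 1981.

[4] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.,* vol. 6, pp. 899–929, 1978.

[5] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression.* New York: Springer, 2002.

[6] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.,* vol. 58, pp. 13–30, 1963.

[7] M. M. Høgsgaard, "Tight generalization bound for AdaBoost," arXiv:2607.26838.

[8] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks,* vol. 4, pp. 251–257, 1991.

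[9] V. Koltchinskii and D. Panchenko, "Empirical margin distributions and bounding the generalization error of combined classifiers," *Ann. Statist.,* vol. 30, pp. 1–50, 2002.

[10] A. Krzyżak and T. Linder, "Radial basis function networks and complexity regularization in function learning," in *Advances in Neural Information Processing Systems 9,* 1996, pp. 197–203.

[11] A. Krzyżak, T. Linder, and G. Lugosi, "Nonparametric estimation and classification using radial basis function nets and empirical risk minimization," *IEEE Trans. Neural Networks,* vol. 7, pp. 475–487, 1996.

[12] G. Lugosi and K. Zeger, "Nonparametric estimation via empirical risk minimization," *IEEE Trans. Inform. Theory,* vol. 41, pp. 677–687, 1995.

[13] L. Ma, J. W. Siegel, and J. Xu, "Uniform approximation rates and metric entropy of shallow neural networks," *Res. Math. Sci.,* vol. 9, 2022.

[14] T. Mao, J. W. Siegel, and J. Xu, "Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform," preprint, 2024.

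[15] J. Matoušek, *Lectures on Discrete Geometry.* New York: Springer, 2002.

[16] J. Matoušek, E. Welzl, and L. Wernisch, "Discrepancy and approximations for bounded VC-dimension," *Combinatorica,* vol. 13, pp. 455–466, 1993.

[17] H. Mhaskar and T. Mao, "Tractability of approximation by general shallow networks," arXiv:2308.03230.

[18] M. Mohammadigohari and P. Sang, "Gaussian kernel ladders: Cumulative depth, adaptive selection, and finite realization," arXiv:2612.42374.

[19] J. Park and I. W. Sandberg, "Approximation and radial-basis-function networks," *Neural Comput.,* vol. 5, pp. 305–316, 1993.

[20] W. Rudin, *Functional Analysis,* 2nd ed. New York: McGraw-Hill, 1991.

[21] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285.

[22] N. Srebro, K. Sridharan, and A. Tewari, "Optimistic rates for learning with a smooth loss," arXiv:1009.3896.

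[23] V. N. Vapnik and A. Y. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.,* vol. 16, pp. 264–280, 1971.
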